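# Compressed Federated Q-Learning with a Generative Model: A Pathwise Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beikmohammadi, Khirirat and Magnússon stated high-probability error bounds for CompFedRL, a federated $Q$-learning method with direct or error-feedback compression. Their proofs take for granted that the iterates have sup norm at most $1/(1-\gamma)$. From the same premise, we obtain smaller bounds on every sample path, using only convexity and one summation by parts. We also show that the premise can fail and that both theorems are false as printed: the iterates can grow exponentially under random sparsification, and under Top-1 with error feedback. We therefore prove the printed bounds, with their constants and without the premise, in two settings. They hold for the original algorithm under explicit conditions on the server step size, and for all parameters if the server clips its table.

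**Keywords:** Federated Reinforcement Learning · Direct Compression · Error Feedback · Pathwise Analysis

## 1 Introduction

In federated reinforcement learning, several agents sample an environment and a server merges what they learn. The agents can save bandwidth by taking several local steps per round and compressing their messages. CompFedRL [2] does both for tabular $Q$-learning. The main result of [2] is a pair of finite-time bounds, one for unbiased compression and one for biased compression with error feedback.

The argument in [2] splits the local error into sampling noise and a value-function error. It controls the noise by Freedman's inequality and bounds the value-function error by $2\gamma/(1-\gamma)$. Compression is then handled by a second use of Freedman's inequality or by an auxiliary sequence of iterates, and union bounds join the pieces.

Our observation is that the split is unnecessary. Every empirical Bellman update lands in a cube centred at the reward table, whichever transitions are drawn, and this cube also contains $Q^\star$. Its diameter is the same quantity $2\gamma/(1-\gamma)$, so this one term pays for both errors.

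There is also a gap to repair. The argument in [2] bounds the iterates by $1/(1-\gamma)$ by citing a lemma of [6] about uncompressed $Q$-learning. Compressed updates can overshoot, and the lemma does not apply to them.

**Contributions.**

- **A short pathwise proof.** Theorems 1 and 2 bound the error on every run. Under the premise used in [2], they imply both printed bounds with probability one and with fewer terms. The complete proof is Appendix A, and it uses no outside result.
- **Removing the premise.** Corollaries 1 and 2 establish the printed bounds with no assumption on the iterates. They need either an explicit upper bound on the server step size or clipping at the server. Only one case, Corollary 1(b), uses a concentration inequality.
- **Counterexamples.** We do not prove the printed statements for the original algorithm at every step size. Section 6 shows that they are false in that generality.

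## 2 Related Work

### 2.1 Single-agent RL Algorithms

Boundedness of ordinary $Q$-learning follows from a well-known induction; see Gosavi [4] and Li et al. [6]. Our Lemma 1 is this induction, with the weight of the starting table recorded. Mitra [7] simplified the analysis of TD learning by first proving stability inductively. Chandak [3] handles multiplicative noise by switching it off outside a good event, applying the Azuma–Hoeffding inequality to its discounted sum, and closing an induction. We use that device for Corollary 1(b).

### 2.2 Distributed and Federated RL Algorithms

Woo, Joshi and Chi [11] proved a linear speedup for uncompressed federated $Q$-learning, and the concentration steps of [2] build on their work. Salgia and Chi [9] obtained order-optimal sample and communication complexities with a different algorithm, which uses variance reduction and quantization. We know of no argument for the CompFedRL bounds other than the one in [2].

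### 2.3 Communication-Efficient Learning Algorithms

Error feedback is usually analysed by bounding the memory and passing to error-corrected iterates [5, 10]. Our memory estimate is the sup-norm version used in [2], applied with a sharper bound on the local progress. Our summation by parts expresses the same cancellation as the corrected iterates. Mitra, Pappas and Hassani [8] analyse error feedback for TD learning and nonlinear stochastic approximation in the Euclidean norm. Their step size, like ours, shrinks as compression becomes more severe.

### 2.4 Notation

Tables indexed by state-action pairs are vectors in $\mathbb R^d$, with $d=|\mathcal S||\mathcal A|$. The norm $\|\cdot\|$ is always the $\ell_\infty$-norm. Dropping an agent superscript denotes the average over agents, as in $e_t=\frac1I\sum_i e_t^{(i)}$. We set $0^0=1$.

## 3 Preliminaries and Background

Fix a finite Markov decision process $(\mathcal S,\mathcal A,P,r,\gamma)$ with $\|r\|\le1$ and $\gamma\in(0,1)$, and put $M=1/(1-\gamma)$. The optimal $Q$-function satisfies

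$$Q^\star(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot\mid s,a)}\max_{a'}Q^\star(s',a').$$

Thus $\|Q^\star-r\|\le\gamma\|Q^\star\|$, which gives

$$\|Q^\star\|\le M,\qquad \|Q^\star-r\|\le\gamma M. \tag{1}$$

An *empirical Bellman operator* draws one successor $s'\sim P(\cdot\mid s,a)$ for each pair $(s,a)$ and sets $\mathcal T(Q)(s,a)=r(s,a)+\gamma\max_{a'}Q(s',a')$. For every outcome of the draws,

$$\|\mathcal T(Q)-r\|\le\gamma\|Q\|. \tag{2}$$

## 4 CompFedRL

The algorithm of [2] has $I$ agents, $K$ local epochs, $T$ rounds, a learning rate $\eta\in(0,1]$ and a server step size $\beta\in(0,1]$. As in [2], we assume throughout that $\|\overline Q_0\|\le M$. Round $t=0,\dots,T-1$ has three steps.

1. Agent $i$ starts from $Q^{(i)}_{t,0}=\overline Q_t$ and, using fresh empirical Bellman operators, computes
$$Q^{(i)}_{t,k+1}=(1-\eta)Q^{(i)}_{t,k}+\eta\,\mathcal T^{(i)}_{t,k}\big(Q^{(i)}_{t,k}\big),\qquad 0\le k<K.$$
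Its progress is $g^{(i)}_t=Q^{(i)}_{t,K}-\overline Q_t$.
2. With an unbiased compressor, it sends $h^{(i)}_t=\mathsf{Compress}(g^{(i)}_t)$. With a biased compressor, it sends $h^{(i)}_t=\mathsf{Compress}(g^{(i)}_t+e^{(i)}_t)$ and stores $e^{(i)}_{t+1}=g^{(i)}_t+e^{(i)}_t-h^{(i)}_t$, where $e^{(i)}_0=0$.
3. The server sets $\overline Q_{t+1}=\overline Q_t+\beta h_t$.

We say that *the server clips* if it then truncates each entry of $\overline Q_{t+1}$ to the interval $[-M,M]$. This step needs no extra communication. It is not part of [2], and we use it only where stated.

We write

$$\mu=1-(1-\eta)^K\in(0,1],\qquad \rho=1-\beta\mu,\qquad \Delta_t=\overline Q_t-Q^\star .$$

### 4.1 Compression Options for CompFedRL

The two classes below are those of [2]. A randomized compressor uses fresh randomness at each call.

**Definition 1 (UnbiasedComp).** There are $q_2,q_\infty>0$ such that, for all $v$ and $j$,

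$$\mathbb E\,\mathsf{Compress}(v)=v,\qquad \mathbb E|\mathsf{Compress}(v)_j-v_j|^2\le q_2v_j^2,\qquad \|\mathsf{Compress}(v)-v\|\le q_\infty\|v\|.$$

The *Sparsified* operator replaces $v_j$ by $\xi_jv_j/p_j$, where $\xi_j\sim\mathrm{Bernoulli}(p_j)$. The probabilities may depend on $v$, subject to $p_j\ge p_{\min}>0$. The error in entry $j$ is $(\xi_j/p_j-1)v_j$, so Definition 1 holds with $q_2=1/p_{\min}-1$ and $q_\infty=\max(q_2,1)$.

**Definition 2 (BiasedComp).** There is $\alpha\in(0,1]$ such that $\|\mathsf{Compress}(v)-v\|\le(1-\alpha)\|v\|$ for all $v$. We put $\kappa=(1-\alpha)/\alpha$.

The *Top-$\ell$* operator keeps the $\ell$ entries of largest magnitude. It satisfies this inequality on those vectors whose discarded entries have magnitude at most $(1-\alpha)\|v\|$. Our proofs use the inequality only on the vectors that are actually compressed.

## 5 Convergence Analysis

For each class, we give a pathwise theorem, compare it with the bound printed in [2], and then remove the assumption on the iterates. Fix $\delta\in(0,1)$ and define

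$$\phi(L)=\sqrt{\frac{\eta L}{I}}+\frac LI,\qquad \sigma=\frac12\sqrt{\frac\eta I},\qquad \theta=(1-\gamma)\Big(1-\frac{\mu}{1+\sigma}\Big).$$

The margin $\theta$ is positive, does not depend on $\beta$, and exceeds $(1-\gamma)(1-\eta)^K$.

### 5.1 CompFedRL with UnbiasedComp

**Theorem 1.** *Run CompFedRL with UnbiasedComp. On every run, and for every $R\ge M$ such that $\|\overline Q_t\|\le R$ for all $t<T$,*

$$\|\Delta_T\|\le\rho^T\|\Delta_0\|+\gamma(M+R)+2q_\infty R .$$

*Discussion of Theorem 1.* With its constants expanded, [2, Theorem 1] asserts that, with probability at least $1-\delta$,

$$\|\Delta_T\|\le\rho^T\|\Delta_0\|+\frac M\mu\Big[2\gamma+4\gamma\,\phi(L_1)+8\sqrt{\frac{q_2dL_0}{I}}+\frac83q_\infty L_0\Big], \tag{P1}$$

where $L_0=\log(4T/\delta)$ and $L_1=\log(4dTK/\delta)$. The proof there assumes that one may take $R=M$. In that case our residual is $M(2\gamma+2q_\infty)$. Since $\mu\le1$ and $\frac83L_0>3$, this implies (P1). The two middle terms, the logarithm and the factor $1/\mu$ are not needed.

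**Corollary 1.** *With no assumption on the iterates, (P1) holds:*

*(a) surely, for the Sparsified operator, if $\beta\mu\le p_{\min}$;*

*(b) with probability at least $1-\delta$, for every UnbiasedComp, if $8\beta\mu q_\infty^2\log(2dT/\delta)\le I\theta^2$;*

*(c) surely, for every UnbiasedComp and all parameters, if the server clips.*

*In cases (a) and (c), the stronger bound of Theorem 1 holds with $R=M$.*

### 5.2 CompFedRL with BiasedComp

**Theorem 2.** *Run CompFedRL with BiasedComp. On every run, and for every $R\ge M$ such that $\|\overline Q_t\|\le R$ for all $t<T$,*

$$\|\Delta_T\|\le\rho^T\|\Delta_0\|+\gamma(M+R)+4\beta\mu\kappa R .$$

*Discussion of Theorem 2.* The constants in [2, Theorem 2] are $C=\mu/M$ and $D=2/\mu$. That theorem therefore asserts that, with probability at least $1-\delta$,

$$\|\Delta_T\|\le\rho^T\|\Delta_0\|+\frac M\mu\big[2\gamma+4\phi(L_2)+4\beta\kappa\big], \tag{P2}$$

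where $L_2=\log(2dTK/\delta)$. For $R=M$ our residual is $M(2\gamma+4\beta\mu\kappa)$, which implies (P2). The sampling term disappears, and the compression term is multiplied by $\mu^2$.

Like (P1) and (P2), our bounds contain a term of at least $2\gamma M$, so they locate the iterates only in a neighbourhood of $Q^\star$. We also note that [2, Corollary 2] omits the last term of (P2) when $K=1$, although that term does not vanish there. We do not claim that variant.

**Corollary 2.** *With no assumption on the iterates, (P2) holds surely, for every BiasedComp:*

*(a) if $4\beta\mu\kappa\le\theta$;*

*(b) for all parameters, if the server clips.*

*In case (b), the stronger bound of Theorem 2 holds with $R=M$.*

## 6 Counterexamples

We now show that (P1) and (P2) fail for the original algorithm when $\beta$ is unrestricted.

### 6.1 Setup

Take four absorbing states, one action, $r=0$ and $I=K=1$. Then $Q^\star=0$ and $\beta g_t=-\lambda\overline Q_t$, where $\lambda=\beta\eta(1-\gamma)$. Start from

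$$\overline Q_0=\tfrac1{28}(28,16,8,6),$$

which has norm $1\le M$. For fixed $\delta$, the right-hand sides of (P1) and (P2) are $O(\log T)$. It is therefore enough to exhibit exponential growth.

### 6.2 Divergence under Random Sparsification

Use the Sparsified operator with all $p_j=p$. An entry is multiplied by $1-\lambda/p$ when it is selected and is otherwise unchanged. If $\lambda>2p$, the law of large numbers gives

$$\tfrac1T\log|\overline Q_T(1)|\longrightarrow p\log(\lambda/p-1)>0\quad\text{almost surely}.$$

The probability of (P1) then tends to zero. One instance is $\beta=\eta=1$ and $\gamma=p=1/4$.

Here $\mu=\eta$, so divergence occurs whenever $\beta\mu>2p/(1-\gamma)$. The condition in Corollary 1(a) is thus sharp up to the factor $2/(1-\gamma)$.

### 6.3 Divergence under Top-1 with Error Feedback

Let $\beta=\eta=1$ and $\gamma=1/4$. Let the compressor keep exactly the entries with $|v_j|>\frac{15}{16}\|v\|$. It satisfies Definition 2 on all of $\mathbb R^4$, with $\alpha=1/16$.

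Let $n_j$ count the rounds since entry $j$ was last sent, or since the start, including the current round. An unsent entry does not move, so the input to the compressor has entries $-\frac34n_j\overline Q_t(j)$. Sending entry $j$ multiplies it by $1-\frac34n_j$ and clears its memory. The first eight rounds are as follows.

| $t$ | $28\,n_j\lvert\overline Q_t(j)\rvert$ for $j=1,\dots,4$ | entry sent | multiplier |
|---|---|---|---|
| 0 | **28**, 16, 8, 6 | 1 | $1/4$ |
| 1 | 7, **32**, 16, 12 | 2 | $-1/2$ |
| 2 | 14, 8, **24**, 18 | 3 | $-5/4$ |
| 3 | 21, 16, 10, **24** | 4 | $-2$ |
| 4 | **28**, 24, 20, 12 | 1 | $-2$ |
| 5 | 14, **32**, 30, 24 | 2 | $-2$ |
| 6 | 28, 16, **40**, 36 | 3 | $-2$ |
| 7 | 42, 32, 20, **48** | 4 | $-2$ |

In each row exactly one entry exceeds $15/16$ of the maximum, so the compressor agrees with Top-1. The counters equal $(4,3,2,1)$ at both $t=4$ and $t=8$, and $\overline Q_8=-2\overline Q_4$. By homogeneity, $\overline Q_{4+4m}=(-2)^m\overline Q_4$ for all $m\ge0$. Hence (P2) fails with probability one at $T=4+4m$ for all large $m$.

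### 6.4 Dependence on the Compression Parameter

For $\alpha\in(0,1)$, the map $v\mapsto(2-\alpha)v$ satisfies Definition 2. Each round multiplies the vector $(\overline Q_t(1),\beta e_t(1))^\top$ by

$$\begin{pmatrix}1-(2-\alpha)\lambda&2-\alpha\\(1-\alpha)\lambda&-(1-\alpha)\end{pmatrix}.$$

This matrix has determinant $-(1-\alpha)$, and its characteristic polynomial takes the value $2\alpha-(2-\alpha)\lambda$ at $-1$. If $\lambda>2\alpha/(2-\alpha)$, one eigenvalue is therefore below $-1$ and the other lies in $(0,1)$. Both off-diagonal entries are nonzero, so no eigenvector lies on a coordinate axis. Starting from $(1,0)^\top$, the first coordinate thus grows exponentially. For fixed $\gamma$ and $\eta$, a restriction $\beta=O(\alpha)$, as in Corollary 2(a), is necessary.

## 7 Conclusion

Once the iterates are bounded, the error bounds for CompFedRL follow from convexity and need no probability. Boundedness is not automatic, and without it the printed theorems fail. A small server step or clipping restores both bounds with their original constants. We have not determined the exact range of step sizes in which they hold for the unclipped algorithm.

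## A Proof of Main Results

### A.1 Useful Lemmas

For $R\ge M$, consider the cube

$$\mathcal B_R=\{y:\|y-r\|\le\gamma R\}.$$

It is convex, and its points have norm at most $1+\gamma R\le R$. The first lemma says that the $K$ local epochs amount to a single step towards this cube.

**Lemma 1.** *If $\|\overline Q_t\|\le R$, then $g^{(i)}_t=\mu\,(y^{(i)}_t-\overline Q_t)$ for some $y^{(i)}_t\in\mathcal B_R$. In particular, $\|g^{(i)}_t\|\le2\mu R$.*

*Proof.* We claim that $Q^{(i)}_{t,k}\in(1-\eta)^k\,\overline Q_t+\big(1-(1-\eta)^k\big)\mathcal B_R$. This holds for $k=0$. A table of this form has norm at most $R$, so by (2) its empirical Bellman image lies in $\mathcal B_R$. Convexity then gives the claim for $k+1$. Take $k=K$. ∎

Define the transmission errors and their discounted sums by

$$\varepsilon^{(i)}_t=h^{(i)}_t-g^{(i)}_t,\qquad Z_{m,n}=\beta\sum_{t=m}^{n-1}\rho^{\,n-1-t}\varepsilon_t .$$

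The theorems need only $m=0$. Other values of $m$ are used for clipping in Appendix B.3.

**Lemma 2.** *If $\|\overline Q_t\|\le R$ for all $t<n$, then*

$$\|\Delta_n\|\le\rho^n\|\Delta_0\|+\gamma(M+R)+\|Z_{0,n}\|,\qquad \|\overline Q_n\|\le1+\gamma R+\|Z_{0,n}\|.$$

*Proof.* By Lemma 1, the server update is

$$\overline Q_{t+1}=\rho\,\overline Q_t+(1-\rho)y_t+\beta\varepsilon_t,\qquad y_t\in\mathcal B_R. \tag{3}$$

Iterating gives $\overline Q_n=\rho^n\overline Q_0+(1-\rho^n)y+Z_{0,n}$ for some $y\in\mathcal B_R$. The first bound follows because $\|y-Q^\star\|\le\gamma R+\gamma M$ by (1). The second follows because $\|y\|\le1+\gamma R$ and $\|\overline Q_0\|\le M=1+\gamma M$. ∎

### A.2 Proof of Theorem 1

Definition 1 and Lemma 1 give $\|\varepsilon^{(i)}_t\|\le2q_\infty\mu R$ for $t<T$. Since $\beta\sum_{j\ge0}\rho^j=1/\mu$,

$$\|Z_{m,T}\|\le2q_\infty R. \tag{4}$$

Apply Lemma 2. ∎

### A.3 Proof of Theorem 2

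Definition 2 and Lemma 1 give $\|e^{(i)}_{t+1}\|\le(1-\alpha)(\|e^{(i)}_t\|+2\mu R)$ for $t<T$. Since $e_0^{(i)}=0$ and $(1-\alpha)(\kappa+1)=\kappa$, induction yields $\|e^{(i)}_t\|\le2\kappa\mu R$ for all $t\le T$.

We have $\varepsilon_t=e_t-e_{t+1}$. For $m<T$, summation by parts gives

$$\frac{Z_{m,T}}\beta=\Big[\rho^{\,T-1-m}e_m+(1-\rho)\sum_{t=m+1}^{T-1}\rho^{\,T-1-t}e_t\Big]-e_T .$$

The bracket is a convex combination of $e_m,\dots,e_{T-1}$. Hence

$$\|Z_{m,T}\|\le4\beta\mu\kappa R. \tag{5}$$

Apply Lemma 2. ∎

## B Boundedness of the Iterates

This appendix proves the two corollaries.

### B.1 Random Sparsification: Corollary 1(a)

Suppose that $\|\overline Q_t\|\le M$. By Lemma 1 with $R=M$,

$$\overline Q_{t+1}(j)=\frac1I\sum_{i=1}^I\Big[(1-w_i)\,\overline Q_t(j)+w_i\,y^{(i)}_t(j)\Big],\qquad w_i=\frac{\beta\mu\,\xi^{(i)}_j}{p^{(i)}_j}\in[0,1].$$

This is a convex combination of numbers in $[-M,M]$. By induction, Theorem 1 applies with $R=M$. ∎

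### B.2 Small Server Steps: Corollaries 1(b) and 2(a)

Take $R=(1+\sigma)M/\mu$. The definition of $\theta$ gives $1+\gamma R+\theta R=R$. By Lemma 2,

$$\|\overline Q_t\|\le R\ \text{ for all }t<n\quad\text{and}\quad\|Z_{0,n}\|\le\theta R\qquad\Longrightarrow\qquad\|\overline Q_n\|\le R. \tag{6}$$

We also have $\sigma\le\frac12$, and $\sigma\le\phi(L_2)\le\phi(L_1)$ because $L_2\ge\log2$.

*Proof of Corollary 2(a).* If $\|\overline Q_t\|\le R$ for all $t<n$, then (5), with $n$ in place of $T$, gives $\|Z_{0,n}\|\le4\beta\mu\kappa R\le\theta R$. By (6) and induction, all iterates have norm at most $R$. Since $\gamma+4\beta\mu\kappa\le\gamma+\theta\le1$, the residual in Theorem 2 is

$$\gamma M+\frac M\mu(\gamma+4\beta\mu\kappa)(1+\sigma)\le\frac M\mu\,(2\gamma+\sigma+4\beta\kappa).$$

This proves (P2). ∎

*Proof of Corollary 1(b).* We use the Azuma–Hoeffding inequality [1]: if $X_k$ are martingale differences with $|X_k|\le c_k$ for constants $c_k$, then for $x>0$,

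$$\mathbb P\Big(\Big|\sum_kX_k\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_kc_k^2}\Big).$$

Define

$$\widetilde Z_n=\frac\beta I\sum_{t<n}\sum_{i=1}^I\rho^{\,n-1-t}\,\varepsilon^{(i)}_t\,\mathbf 1\{\|\overline Q_t\|\le R\}.$$

Order the pairs $(t,i)$ lexicographically. In each entry, the summands are martingale differences, because every call of the compressor is unbiased given its input and the past. By Lemma 1 they are bounded by $c_{t,i}=2\beta\mu q_\infty R\rho^{\,n-1-t}/I$. Since $1-\rho^2\ge\beta\mu$, we have $\sum c_{t,i}^2\le4\beta\mu q_\infty^2R^2/I$. Therefore

$$\mathbb P\big(|\widetilde Z_n(j)|>\theta R\big)\le2\exp\Big(-\frac{I\theta^2}{8\beta\mu q_\infty^2}\Big)\le\frac\delta{dT}.$$

With probability at least $1-\delta$, then, $\|\widetilde Z_n\|\le\theta R$ for all $1\le n\le T$. Work on this event. If $\|\overline Q_t\|\le R$ for all $t<n$, then $Z_{0,n}=\widetilde Z_n$. By (6) and induction, $\|\overline Q_n\|\le R$ for all $n\le T$. The residual in Theorem 1 is

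$$\gamma M+\frac M\mu(\gamma+2q_\infty)(1+\sigma)\le\frac M\mu\,(2\gamma+\gamma\sigma+3q_\infty).$$

This proves (P1). ∎

### B.3 Clipping: Corollaries 1(c) and 2(b)

Clipping enforces $\|\overline Q_t\|\le M$. The proofs of Lemma 1, (4) and (5) use no other property of the server's tables, so all three hold with $R=M$. The right-hand side of (3) is now the table before clipping.

Fix an entry $j$. Let $m\le T$ be the last index at which clipping raised $\overline Q_m(j)$, with $m=0$ if there is none. If $m>0$, then $\overline Q_m(j)=-M$, so $\Delta_m(j)\le0$ by (1). In either case, $\rho^{T-m}\Delta_m(j)\le\rho^T\|\Delta_0\|$.

After index $m$, clipping can only lower this entry. So for $m\le t<T$, equations (1) and (3) give

$$\Delta_{t+1}(j)\le\rho\,\Delta_t(j)+(1-\rho)\,2\gamma M+\beta\varepsilon_t(j).$$

Iterating yields $\Delta_T(j)\le\rho^T\|\Delta_0\|+2\gamma M+\|Z_{m,T}\|$. The same argument bounds $-\Delta_T(j)$, starting from the last index at which clipping lowered the entry. By (4) and (5), the bounds of Theorems 1 and 2 hold with $R=M$, and these imply (P1) and (P2). ∎
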